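# Cube-Root Asymptotics for Multivariate and Adapted Wasserstein Exponential Smoothing under Sampling Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

[Sep26] extended Wasserstein exponential smoothing to multivariate distributions and to process laws, and stated stability and a root-$T$ normal limit for the smoothing parameter under a bounded-geometry assumption. We study the smoother on empirical distributions with a fixed number of atoms, uniform scenario trees, and Gaussian process laws. Each of these spaces is the quotient of a Euclidean space by a finite orthogonal group $G$, and the update can be discontinuous. We assume that, apart from a random-walk level, the observations are conditionally independent given a stationary mixing environment, with smooth light-tailed densities bounded below on a ball.

We prove that the filter forgets its initial state exponentially fast for every smoothing parameter. We then determine the behaviour of the minimum-Wasserstein estimator when the forecast risk has a unique nondegenerate interior minimizer. If $G$ is generated by reflections, the estimator is root-$T$ consistent. Otherwise, under a positivity condition that is automatic for empirical distributions of independent samples, it converges at the exact rate $T^{-1/3}$, with a Chernoff limit. The second case includes empirical distributions of at least two points in every dimension $d\ge2$, and scalar processes with at least two periods. We also construct asymptotically exact confidence intervals, and an estimator whose rate approaches $T^{-1/2}$ as the densities become smoother.

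**Keywords:** exponential smoothing; optimal transport; adapted Wasserstein distance; filter stability; cube-root asymptotics; reflection groups.

## 1 Introduction

Exponential smoothing forecasts a series by moving the last forecast a fraction $\theta$ of the way toward the newest observation. [Mat+26] carried this rule to distributions on the line by moving along Wasserstein geodesics. They estimate $\theta$ by minimizing the average squared one-step Wasserstein error, prove consistency, and apply the method to empirical distributions. A Holt–Winters version appears in [Jia+26].

[Sep26] defined Wasserstein exponential smoothing (WES) on $\mathbb R^d$ and, through the adapted Wasserstein distance, for laws of stochastic processes. The theory there assumes that the update is close to an affine contraction in a Hilbert chart. The exact limit law in curved geometry is left open.

For empirical distributions the update need not even be continuous. Let the forecast be uniform on $\pm(1,\epsilon)\in\mathbb R^2$ and the observation uniform on $\pm(0,1)$. As $\epsilon\downarrow0$ the new forecast tends to the uniform law on $\pm(1-\theta,\theta)$. As $\epsilon\uparrow0$ it tends to the uniform law on $\pm(1-\theta,-\theta)$. We show that, in a sampling model, these changes of optimal matching leave the filter stable but change the rate and the limit law of the estimator.

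**Contributions.** All results concern the quotient spaces of Section 2 and the model of Section 3.

1. **Stability (Section 4).** The filter forgets its initial state exponentially fast for every $\theta\in(0,1)$. Its forecast risk is twice continuously differentiable in $\theta$, although the sample criterion can jump.

2. **The limit law (Section 5).** Under identification and positivity conditions, the estimator is root-$T$ consistent exactly when the relabelling group is generated by reflections. In every other case it has a cube-root Chernoff limit, whose scale we identify. For the Gaussian local-level model we verify all hypotheses for almost every signal variance.

3. **Inference (Section 6).** In the cube-root case we give confidence intervals that need no variance estimate. With additional smoothness, averaging the criterion over nearby values of $\theta$ improves the rate.

Cube-root limits go back to [Che64]. The general theory is due to [KP90] and was extended to dependent data in [SO18]. Here each loss depends on the whole past through a discontinuous recursion, so its stability, differentiability in mean and local variance must first be established. Stability theorems based on Lipschitz contraction [DF99; SM06] do not apply. Averaging after optimal relabelling is used in [Mon+19] to compute barycenters. Cut loci can also slow down Fréchet means by making a Hessian vanish [HH15], but in our theorem the Hessian is positive.

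## 2 Background

### 2.1 Wasserstein exponential smoothing

Let $\rho$ be the Wasserstein distance $\mathcal W_2$ or the adapted distance $\mathcal{AW}_2$. Given observations $\nu_t$ and a fixed initial forecast, the filter of [Sep26] takes $\mu_t^\theta$ to be the point at fraction $\theta$ on a geodesic from $\mu_{t-1}^\theta$ to $\nu_t$. Put

$$L_T(\theta)=\frac1T\sum_{t=1}^T\rho^2(\mu^\theta_{t-1},\nu_t).\tag{1}$$

Fix a compact interval $\Theta\subset(0,1)$. A *minimum-Wasserstein estimator* is any measurable $\hat\theta_T\in\Theta$ with $L_T(\hat\theta_T)\le\inf_\Theta L_T+1/T$.

### 2.2 Quotient geometries

Let $V$ be a Euclidean space of dimension $D$ and $G$ a nontrivial finite group of orthogonal maps. The orbit space $V/G$ has the distance $\rho(x,y)=\min_{g\in G}|x-gy|$. We write $V^G$ for the subspace fixed by $G$. A *reflection* is an element $g$ with $\operatorname{rank}(I-g)=1$.

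**Example 1 (Empirical distributions).** Let $V=(\mathbb R^d)^n$, $n\ge2$, with $|x|^2=n^{-1}\sum_i|x_i|^2$, and let $G$ permute the atoms. By Birkhoff's theorem, $\rho=\mathcal W_2$. The group is generated by reflections if and only if $d=1$.

**Example 2 (Scenario trees).** Take a rooted tree of depth $N$ in which each internal node has $b\ge2$ equally likely children. Let $V$ consist of assignments of real values to the non-root nodes, with squared values weighted by node probabilities. Let $G$ be the automorphism group of the tree. Birkhoff's theorem, applied at each step of the backward induction of [PP12], gives $\rho=\mathcal{AW}_2$ for the tree filtration. The only reflections exchange two sibling leaves. They do not generate $G$ when $N\ge2$.

**Example 3 (Gaussian process laws).** Represent a scalar Gaussian process with $N$ periods as $m+L\varepsilon$, with $L$ lower triangular and the filtration generated by the standard noise $\varepsilon$. Then $\mathcal{AW}_2$ is the quotient distance on pairs $(m,L)$ under sign changes of the columns of $L$ [Acc+26; GW26]. The only reflection changes the last column, so reflections do not generate $G$ when $N\ge2$.

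Throughout, $a=1-\theta$, and $\pi_x(y)$ denotes a point of the orbit $Gy$ nearest to $x$. The segment from $x$ to $\pi_x(y)$ projects to a geodesic. A *trajectory* driven by $(Y_t)$ is a sequence

$$x_t=ax_{t-1}+\theta y_t,\qquad y_t=\pi_{x_{t-1}}(Y_t),\tag{2}$$

with ties broken arbitrarily. We call $y_t$ the *alignment* of $Y_t$. The filter is (2) applied to representatives of the observations, with a fixed Borel rule for ties. The observations already aligned with $x$ form the cone

$$\mathcal C(x)=\{y:\langle y,x\rangle\ge\langle y,gx\rangle\text{ for all }g\in G\}.$$

## 3 A sampling model

**Assumption 1 (Sampling model).** The *environment* $f=(f_t)_{t\in\mathbb Z}$ is a stationary sequence of random $G$-invariant densities on $V$, with summable strong mixing coefficients. Given $f$, the vectors $Y_t$ are independent with densities $f_t$. There are constants $c_0,C_0>0$, an open ball $B$ and an integer $r\ge2$ such that, almost surely,

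1. $c_0\mathbf 1_B(y)\le f_t(y)\le C_0e^{-c_0|y|}$;
2. $f_t\in C^r$ and $\int_{\{f_t>0\}}|(y\cdot\nabla)^jf_t|^2/f_t\le C_0$ for $1\le j\le r$.

The observation $\nu_t$ is the orbit of $\xi_t+Y_t$. The level $\xi_t$ is a random walk in $V^G$, independent of $(f,Y)$, with $\xi_0=0$. Its increments $\zeta_t$ are i.i.d. and centred, with finite fourth moment and $q=\mathbb E|\zeta_t|^2\ge0$.

Invariance of the densities can always be arranged by random relabelling. In Example 1, a sample of size $n$ from a population density $p_t$ has $f_t=p_t^{\otimes n}$. Conditions 1 and 2 then hold for every $r$ if $p_t$ is a Gaussian mixture whose component means and nondegenerate covariances stay in a fixed compact set. Thus both the location and the shape of the population may evolve.

We write $\mathbb E_f$ and $\mathbb P_f$ for conditioning on the environment.

## 4 Stability and the forecast risk

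Translations in $V^G$ do not affect alignments, so it suffices to prove stability for the input $(Y_t)$.

**Theorem 1 (Exponential forgetting).** *Under Assumption 1, for each $p\ge1$ there are $c,C>0$ such that, for all $\theta\in\Theta$, $R\ge1$ and $t\ge0$,*

$$\Big(\mathbb E_f\sup\rho(x_t,x_t')^p\Big)^{1/p}\le CR^2e^{-ct}.$$

*The supremum is over all pairs of trajectories with parameter $\theta$ and $|x_0|,|x_0'|\le R$. For each $\theta\in(0,1)$, the recursion (2) has an almost surely unique stationary solution in $V/G$, which is a function of present and past observations.*

The proof (Appendix A.2–A.3) uses coalescence of all initial states, in the spirit of [PW96]. A short run of similar observations brings every trajectory into a small ball. With positive probability no later change of alignment splits that ball.

The proof also constructs the stationary *sensitivity*

$$w_t=aw_{t-1}+y_t-x_{t-1},\tag{3}$$

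which is the derivative of $x_t$ in $\theta$ with the alignments held fixed. The pair $(x_t,w_t)$ is defined up to the simultaneous action of $G$. Along the stationary solution, put

$$\ell_t(\theta)=\rho^2(x_{t-1},Y_t),\qquad Q_0(\theta)=\mathbb E\,\ell_1(\theta),\qquad Q(\theta)=Q_0(\theta)+\frac{q}{\theta(2-\theta)}.\tag{4}$$

The function $Q$ is the *forecast risk*, the limit of (1).

**Assumption 2 (Identification).** The risk $Q$ has a unique minimizer $\theta_*$ on $\Theta$. It is an interior point, and $H=Q''(\theta_*)>0$.

**Proposition 1 (Smoothness and generic identification).** *Under Assumption 1:*

1. *$Q\in C^r((0,1))$.*
2. *For almost every $q>0$, the minimizer of $Q$ on $\Theta$ is unique, and $Q''$ is positive there if it is interior.*
3. *If $f_t$ is nonrandom and $V^G\ne\{0\}$, then for almost every $q>0$ the risk has a unique minimizer on $(0,1)$, and $Q''$ is positive there.*

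The proof is in Appendix A.4. Alignments are invariant under positive scalings, so a change of $\theta$ amounts to a rescaling of past observations. We can therefore differentiate their densities and avoid differentiating the filter. This is a form of the push-out method [Rub92].

## 5 The limit law of the smoothing parameter

A change of alignment creates two possible successor states. For trajectories $(u_t)$, $(u_t')$ started at time $i$ from $u$ and $u'$, define

$$\Gamma_i^\theta(u,u')=\mathbb E_f\Big[\Big(\sum_{t>i}\big\{\rho^2(u'_{t-1},Y_t)-\rho^2(u_{t-1},Y_t)\big\}\Big)^2\Big].\tag{5}$$

This is finite by Theorem 1. Let $(x,w)$ be the stationary pair at time $0$ with $\theta=\theta_*$, and let $\mathcal H^{D-1}$ be surface measure. Put

$$\sigma^2=|G|\;\mathbb E\sum_{g\ne I}\int_{\mathcal C(x)\cap\mathcal C(gx)}\frac{\langle y,gw-w\rangle_+}{|x-gx|}\,\Gamma_1^\theta\big(ax+\theta y,\,ax+\theta g^{-1}y\big)f_1(y)\,d\mathcal H^{D-1}(y).\tag{6}$$

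Let $\mathbb B$ be a standard two-sided Brownian motion. The almost surely unique point $\mathsf Z=\arg\min_u\{u^2+\mathbb B(u)\}$ has *Chernoff's distribution*, which is continuous and symmetric [Che64; KP90].

**Theorem 2 (Root-$T$ or cube root).** *Let Assumptions 1 and 2 hold.*

1. *If $G$ is generated by reflections, then $\hat\theta_T-\theta_*=O_p(T^{-1/2})$.*
2. *Suppose that $G$ is not generated by reflections, and that with positive probability $f_1$ is positive at some point of $V^G$. Then $0<\sigma^2<\infty$ and*

$$\boxed{T^{1/3}(\hat\theta_T-\theta_*)\xrightarrow{d}\Big(\frac{2\sigma}{H}\Big)^{2/3}\mathsf Z.}$$

*Proof idea.* As $\theta$ crosses an interval of length $h$, about $Th$ alignments change. Each change alters later forecasts until the filter forgets it, and so adds a jump of order one to $TL_T$. The centred jumps have total size $\sqrt{Th}$, while the mean increases by order $Th^2$. The two balance at $h=T^{-1/3}$. Formula (6) is the intensity of the jumps weighted by their squared sizes. The full proof is in Appendix B.

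In case 2 the excess risk $Q(\hat\theta_T)-Q(\theta_*)$ has exact order $T^{-2/3}$ in probability, against $O_p(T^{-1})$ in case 1. The positivity condition is automatic for $f_t=p_t^{\otimes n}$, since $f_t(z,\dots,z)=p_t(z)^n$. Proposition 1(3) therefore gives the following result for a sampled version of the local-level model of [Mut60].

**Corollary 1 (Gaussian local level).** *Let $\nu_t$ be the empirical distribution of $n\ge2$ independent draws from $\mathcal N(\xi_t,\Sigma)$ on $\mathbb R^d$. Here $\Sigma$ is positive definite and $\xi_t$ is a centred Gaussian random walk with $\mathbb E|\xi_t-\xi_{t-1}|^2=q$. For almost every $q>0$, the risk has a unique minimizer $\theta_*\in(0,1)$, and the following holds whenever $\theta_*$ is interior to $\Theta$. For $d=1$ the estimator is root-$T$ consistent. For every $d\ge2$ it has the nondegenerate cube-root limit of Theorem 2.*

## 6 Inference and a faster estimator

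**Theorem 3 (Confidence intervals and a smoothed criterion).** *Assume the hypotheses of Theorem 2(2).*

1. *Fix $k\ge2$ and take $k$ consecutive blocks of $\lfloor T/k\rfloor$ losses in (1). Let $\hat\theta^{(j)}$ minimize the average over block $j$ on $\Theta$, to within $1/T$. Then*
$$\mathbb P\Big(\min_j\hat\theta^{(j)}\le\theta_*\le\max_j\hat\theta^{(j)}\Big)\to1-2^{1-k}.$$
2. *Suppose $r\ge3$. Let $\kappa\in C_c^1((-1,1))$ have integral one and vanishing moments of orders $1,\dots,r-2$. Put $b=T^{-1/(2r-1)}$ and $\kappa_b=b^{-1}\kappa(\cdot/b)$. Let $\tilde\theta_T$ minimize $L_T*\kappa_b$ over the points of $\Theta$ at distance at least $b$ from its ends. Then, for every $\epsilon>0$,*
$$\tilde\theta_T-\theta_*=O_p\big(T^{-(r-1)/(2r-1)+\epsilon}\big).$$

The proof is in Appendix C. Part 1 applies the convex-hull construction of [KBW24]; six blocks give asymptotic coverage $31/32$. Part 2 parallels the smoothed maximum score estimator [Hor92]. In Corollary 1 every $r$ is allowed, so every exponent below $1/2$ is attainable.

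## 7 Discussion

**Merits.** The theory needs no bound on curvature, no smallness of the noise, and no lower threshold for $\theta$. One algebraic property of the relabelling group decides the rate for both multivariate and adapted smoothing.

**Limitations.** The number of atoms, or the shape of the tree, is fixed, and our constants may grow very quickly with it. The target $\theta_*$ is the best forecasting parameter under sampling noise. We do not treat the innovations model of [Sep26], in which the filter itself generates the next observation. Theorem 2 therefore does not contradict the conditional statements made there.

**What remains.** The dependence of $\sigma^2$ on $n$ would determine how large $T$ must be before the cube-root term dominates. Unequal sample sizes and exact root-$T$ estimation of $\theta_*$ also remain open.

## A Proofs for Section 4

Write $\Theta=[\underline\theta,\bar\theta]$, $\bar a=1-\underline\theta$, $\underline a=1-\bar\theta$ and $\mathcal F_t=\sigma(Y_i:i\le t)$. Norms $\|\cdot\|_p$ are conditional on $f$. Constants $c,C>0$ may change from line to line and depend on the moment order. They are uniform in $\theta\in\Theta$, in time, and in the realization of $f$.

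### A.1 Separation and margins

Put $\operatorname{sep}(x)=\min_{g\ne I}|x-gx|$. This function is $G$-invariant and $2$-Lipschitz. Let the *margin* $\operatorname{mar}(x,y)$ be the distance from $x$ to the set of points having two distinct nearest points in $Gy$. Thus $|x'-x|<\operatorname{mar}(x,y)$ implies $\pi_{x'}(y)=\pi_x(y)$.

**Lemma 1.** *If $y\in\mathcal C(x)$ and $x^+=ax+\theta y$, then*

$$\rho(x^+,y)=a\rho(x,y),\qquad \operatorname{sep}(x^+)\ge\max\{a\operatorname{sep}(x),\theta\operatorname{sep}(y)\}.\tag{7}$$

*For $u>0$, $p\ge0$ and fixed $x$,*

$$\mathbb P_f(\operatorname{sep}(Y_t)\le u)\le Cu,\qquad \mathbb E_f\big[(1+|Y_t|)^p;\operatorname{mar}(x,Y_t)\le u\big]\le\frac{Cu}{\operatorname{sep}(x)}.\tag{8}$$

*Proof.* The first identity holds because the segment projects to a geodesic. The inequality in (7) follows by expanding $|x^+-gx^+|^2$, since

$$\langle x-gx,y-gy\rangle=2\langle x,y\rangle-\langle gx,y\rangle-\langle g^{-1}x,y\rangle\ge0.$$

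The set $\{\operatorname{sep}\le u\}$ lies in finitely many slabs of width $Cu$. If $\operatorname{mar}(x,y)\le u$, then $|\langle gx-g'x,y\rangle|\le2u|y|$ for some $g\ne g'$, and $|gx-g'x|\ge\operatorname{sep}(x)$. Integrating the radial bound $C_0e^{-c_0|y|}$ over these sets gives (8). □

### A.2 A locking time

**Lemma 2.** *There is $\epsilon\in(0,1]$ with the following property. Let $(x_t)_{t\ge0}$ be an adapted trajectory with parameter in $\Theta$ and $|x_0|\le R$, where $R\ge1$. There is a random time $\tau$ with $\mathbb P_f(\tau>t\mid\mathcal F_0)\le CRe^{-ct}$ such that:*

1. *every trajectory $x'$ with any parameter in $\Theta$ and $|x_0'|\le R$ satisfies $\rho(x'_\tau,x_\tau)\le\epsilon$;*
2. *$\operatorname{mar}(x_{\tau+j},Y_{\tau+j+1})>2\epsilon\bar a^j$ for all $j\ge0$.*

*Proof.* The norms of all these trajectories are bounded by $R_t=\bar aR_{t-1}+|Y_t|$, with $R_0=R$. Put $\lambda=(1+\bar a)/2$. Choose $R^*\ge1$ so that $\mathbb E_f[R_{t+1}\mid\mathcal F_t]\le\lambda R_t$ whenever $R_t>R^*$. Then

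$$\mathbb P_f(R_t,\dots,R_{t+k}>R^*\mid\mathcal F_t)\le\lambda^kR_t.\tag{9}$$

Fix $z\in B$ with $\operatorname{sep}(z)>0$. Suppose $\rho(x_v,z)\le\epsilon/2$ at a stopping time $v$, where $\epsilon\le\operatorname{sep}(z)/2$. Then $\operatorname{sep}(x_v)\ge\operatorname{sep}(z)/2$, and $\operatorname{sep}(x_{v+j})\ge\underline\theta\operatorname{sep}(Y_{v+j})$ for $j\ge1$. By (8), $\mathbb E_f\operatorname{sep}(Y_t)^{-1/2}\le C$. Using $\min(1,u)\le\sqrt u$ in the margin bound gives

$$\mathbb P_f\big(\operatorname{mar}(x_{v+j},Y_{v+j+1})\le2\epsilon\bar a^j\mid\mathcal F_v\big)\le C(\epsilon\bar a^j)^{1/2}.\tag{10}$$

Choose $\epsilon$ so that these bounds sum to at most $1/2$.

If $|Y_t-z|\le\delta$, then by (7) every trajectory $x'$, with parameter $1-a'$, satisfies

$$|\rho(x'_t,z)-a'\rho(x'_{t-1},z)|\le2\delta.\tag{11}$$

Choose $m,\delta$ so that $\bar a^m(R^*+|z|)+2\delta/\underline\theta\le\epsilon/2$ and the $\delta$-ball about $z$ lies in $B$. Starting from $R_u\le R^*$, a run of $m$ observations in this ball brings all trajectories within $\epsilon/2$ of the orbit of $z$.

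Start a *trial* at the first time $u$ with $R_u\le R^*$. It fails at time $v=u+m$ if this run does not occur. Otherwise it fails when an event in (10) first occurs. After a failure, start a new trial at the next visit of $R_t$ to $[0,R^*]$.

Conditionally on its past, a trial never fails with probability at least some $p_0>0$. By (9) and (10), the probability that it fails and the next trial starts more than $2k$ steps after $u$ is at most $Ce^{-ck}$. Indeed, either the failure occurs after $u+k$, or $R_t$ avoids $[0,R^*]$ during $(u+k,u+2k]$, and $\mathbb E_f[R_{u+k}\mid\mathcal F_u]\le C$.

Hence, for a small constant $\gamma>0$, the time $N$ between the starts of these two trials satisfies

$$\mathbb E_f[e^{\gamma N};\text{failure}\mid\mathcal F_u]\le1-p_0/2.$$

Let $\tau=u+m$ for the trial that never fails. Summing a geometric series, and using (9) for the first start, gives $\mathbb E_f[e^{\gamma\tau}\mid\mathcal F_0]\le CR$. □

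### A.3 Proof of Theorem 1 (forgetting)

Take one adapted trajectory $x$ as reference, and let $x'$ have the same parameter. Apply an element of $G$ to $x'$ so that $|x_\tau'-x_\tau|\le\epsilon$. By Lemma 2(2) and induction, both trajectories use the same alignments after $\tau$, and $|x_t'-x_t|\le\epsilon\bar a^{t-\tau}$. On $\{\tau>t/2\}$ use the bound $2R_t$ and Cauchy–Schwarz. This proves the displayed estimate.

Now attach sensitivities (3) with $|w_0|,|w_0'|\le R$. They satisfy $|w_t|,|w_t'|\le R+2\sum_{i\le t}R_i$. After $\tau$,

$$|w_t'-w_t|\le\bar a^{t-\tau}|w'_\tau-w_\tau|+(t-\tau)\bar a^{t-\tau-1}.$$

So the same estimate holds for the pairs in $V^2/G$.

Let $(x_t^{[k]},w_t^{[k]})$ be started from $(0,0)$ at time $t-k$. The terms with indices $k$ and $k+1$ are within $Ce^{-ck}$ in $L^p$. They therefore converge in $V^2/G$, almost surely and in $L^p$, to a stationary pair $(x_t,w_t)$. By (2), (3) and (7),

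$$|x_t|+|w_t|\le C\sum_{j\ge0}(j+1)\bar a^j|Y_{t-j}|,\qquad \operatorname{sep}(x_t)\ge\underline\theta\sup_{j\ge0}\underline a^j\operatorname{sep}(Y_{t-j}).\tag{12}$$

Thus $|x_t|+|w_t|$ has a uniformly bounded exponential moment. By (8) and conditional independence, all moments of $1/\operatorname{sep}(x_t)$ are uniformly bounded.

In particular the margins are almost surely positive, so the limit satisfies (2) and (3). A representative chosen at any time extends to an adapted trajectory. Any other stationary solution has tight norms, and the forgetting estimate, started at time $-k$ with $k\to\infty$, shows that it coincides with this one. □

Each finite-memory pair is almost surely continuous at any given $\theta$, and the $L^p$ approximation is uniform on $\Theta$. Hence the stationary pair is continuous in probability as a function of $\theta$.

### A.4 Proof of Proposition 1 (smoothness and identification)

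**(1) Smoothness.** Define $\Sigma_0=0$ and

$$\Sigma_k(z_0,\dots,z_{k-1})=s+\pi_s(z_0),\qquad s=\Sigma_{k-1}(z_1,\dots,z_{k-1}).$$

These maps do not involve $\theta$. By scale invariance of alignments, almost surely and as orbits,

$$x_{t-1}^{[k]}=\theta\,\Sigma_k(Z_0,\dots,Z_{k-1}),\qquad Z_i=a^iY_{t-1-i}.$$

Put $m_t(\theta)=\mathbb E_f\ell_t(\theta)$ and $m_t^{[k]}(\theta)=\mathbb E_f\rho^2(x^{[k]}_{t-1},Y_t)$. Since

$$\rho^2(\theta s,y)=\theta^2|s|^2-2\theta\max_g\langle s,gy\rangle+|y|^2,$$

we have $m_t^{[k+1]}-m_t^{[k]}=\theta^2\mathbb E_f\phi_1-2\theta\mathbb E_f\phi_2$. Here $\phi_1,\phi_2$ are functions of $(Z_0,\dots,Z_k,Y_t)$ that have at most quadratic growth and do not involve $\theta$. By A.3, $\|\phi_1\|_2+\|\phi_2\|_2\le Ce^{-ck}$ at every $\theta\in\Theta$.

With $\lambda=-\log a$, the density of $Z_i$ is $e^{iD\lambda}f_{t-1-i}(e^{i\lambda}z)$. Its $j$-th derivative in $\lambda$ is the same dilation of $i^j(D+y\cdot\nabla)^jf_{t-1-i}$. These derivatives vanish almost everywhere on the zero set of the density. By Assumption 1 and Cauchy–Schwarz they lie in $L^1((1+|z|^2)dz)$, where dilations act continuously. We may therefore differentiate $r$ times under the integral, and the derivatives are continuous.

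By Leibniz's rule and independence, the $j$-th derivative of the joint density, divided by that density, has $L^2$ norm at most $C(k+1)^{2j}$. Cauchy–Schwarz and summation over $k$ give

$$\|m_t-m_t^{[k]}\|_{C^r(\Theta)}\le Ce^{-ck},\qquad\|m_t\|_{C^r(\Theta)}\le C.\tag{13}$$

Taking expectations proves (1), since $\Theta$ was arbitrary.

**(2) Generic identification.** Put $v(\theta)=1/(\theta(2-\theta))$, so $v'<0$. The function $q\mapsto\inf_\theta(Q_0+qv)$ is concave, hence differentiable almost everywhere. Where it is differentiable, its derivative equals $v(\theta)$ at every minimizer, so there is at most one minimizer.

Critical points satisfy $q=\psi(\theta)$, where $\psi=-Q_0'/v'$ is $C^1$, and at such points $Q''=-v'\psi'$. By Sard's theorem, for almost every $q$ all critical points are nondegenerate. Both arguments also apply on $(0,1)$.

**(3) Existence on $(0,1)$.** Here the $Y_t$ are i.i.d. As $\theta\downarrow0$, $Q\to\infty$. To treat the other end, put $\Phi(x)=\mathbb E\rho^2(x,Y_1)$ and $\beta(x)=\mathbb E[\pi_x(Y_1)-x]$. Keeping the alignment fixed gives

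$$\Phi(x+e)\le\Phi(x)-2\langle\beta(x),e\rangle+|e|^2.$$

The state $x_0$ has the representative $Y_0+a(\pi_{Y_0}(x_{-1})-Y_0)$. Also $\|x_t\|_p\le\|Y_0\|_p$ for all $\theta$. As $a\downarrow0$, (7) gives $\rho(x_t,Y_t)\to0$ in every $L^p$. So $Q\to\mathbb E\Phi(Y_0)+q$. Since the alignment of $Y_{-1}$ with $Y_0$ is almost surely unique, also $\pi_{Y_0}(x_{-1})\to\pi_{Y_0}(Y_{-1})$ in $L^2$. Therefore

$$Q(\theta)\le\mathbb E\Phi(Y_0)+q-2a\,\mathbb E|\beta(Y_0)|^2+o(a).$$

Let $\Pi$ be the orthogonal projection onto $V^G$. Then $\Pi\beta(Y_0)=\Pi(\mathbb EY_1-Y_0)\ne0$ almost surely. So $Q$ takes values below its limit at $1$, and attains its infimum in $(0,1)$. Now apply (2). □

## B Proofs for Section 5

### B.1 The smooth part and the reflection case

Let $\check x_t$ be the filter driven by $(Y_t)$ from the given initial state, and put $\check\ell_t(\theta)=\rho^2(\check x_{t-1},Y_t)$. Adding the level does not change alignments. The loss in (1) is therefore

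$$\check\ell_t+|\eta_t|^2+2\langle\eta_t,\Pi(Y_t-\check x_{t-1})\rangle,\qquad\eta_t=\sum_{j=0}^{t-1}a^j\zeta_{t-j}.$$

We claim that

$$L_T=Q+\frac1T\sum_{t=1}^T(\check\ell_t-m_t)+U_T,\qquad\|U_T\|_{C^1(\Theta)}=O_p(T^{-1/2}).\tag{14}$$

By the Sobolev inequality it suffices to show that $\mathbb E|U_T^{(j)}(\theta)|^2\le C/T$ for $j\le2$. There are three contributions.

- The term $|\eta_t|^2$ and its derivatives are quadratic forms in independent variables with geometrically decaying coefficients. Their covariances are summable, and their means converge geometrically to $q/(1-a^2)$ and its derivatives.
- The process $\Pi\check x_t$ is the ordinary exponential smoother of $\Pi Y_t$. Given $Y$, the sum of the cross terms is thus a linear form in $\zeta_1,\dots,\zeta_T$. Its coefficients and their derivatives have bounded second moments.
- By (13), the lag-$k$ covariance of $m_t^{(j)}(\theta)$ is at most $C\alpha(\lfloor k/2\rfloor)+Ce^{-ck}$, where $\alpha$ denotes the mixing coefficients of $f$.

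This proves (14).

*Proof of Theorem 2(1).* For a reflection group, $V/G$ is isometric to a closed convex chamber [Hum90, Ch. 1]. The filter is then ordinary exponential smoothing of the chamber representatives. Given $f$, the argument in the first item above applies to $\check\ell_t-m_t$. Hence $\|L_T-Q\|_{C^1(\Theta)}=O_p(T^{-1/2})$. Assumption 2 gives

$$Q(\theta)-Q(\theta_*)\ge c(\theta-\theta_*)^2\quad\text{on }\Theta.\tag{15}$$

So $c|\hat\theta_T-\theta_*|^2\le O_p(T^{-1/2})|\hat\theta_T-\theta_*|+1/T$. □

### B.2 Comparing nearby parameters

Put $K=\lceil\log^2T\rceil$ and $\Lambda=\exp(\log^{3/4}T)$. For large $T$, every fixed power of $K$ is less than $\Lambda$, and every fixed power of $\Lambda$ is $T^{o(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has $\mathbb P_f$-probability $O(T^{-A})$ for every $A$, uniformly in $f$ and the parameters. Polynomially many such events may be intersected. Their complements contribute negligibly to all moments below, by Cauchy–Schwarz.

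Fix $\theta$ and its stationary pair $(x_t,w_t)$. By (8), w.o.p. every $\lceil\log\Lambda\rceil$ consecutive observations in $[-2T,2T]$ include one with separation at least $1/\Lambda$. With (12), this gives w.o.p.

$$|Y_i|,|x_i|,|w_i|\le K,\qquad\operatorname{sep}(x_i)\ge\Lambda^{-C}\qquad(-T\le i\le2T).\tag{16}$$

Given $h\in[1/T,1]$, call a time $i$ *critical* if $\operatorname{mar}(x_{i-1},Y_i)\le\Lambda h$. By (8),

$$\mathbb P_f(i\text{ is critical}\mid\mathcal F_{i-1})\le\Lambda^{C'}h\quad\text{on }\{\operatorname{sep}(x_{i-1})\ge\Lambda^{-C}\}.\tag{17}$$

**Lemma 3.** *Fix $\theta$, $h$ and $t\in[-K,T]$. The following holds w.o.p. If no time in $(t-K,t]$ is critical, then for every trajectory $x'$ with parameter $\theta'\in\Theta$, $|\theta'-\theta|\le h$ and $|x'_{t-K}|\le K$, there is $g\in G$ such that*

$$|gx_t'-x_t|\le CKh,\qquad|gx_t'-x_t-(\theta'-\theta)w_t|\le\Lambda h^2.$$

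*Proof.* Apply Lemma 2 from time $t-K$ with $R=K$. W.o.p. the locking time satisfies $\tau\le t-K/2$. Choose $g$ so that $e_i=gx_i'-x_i$ has $|e_\tau|\le\epsilon$. While the alignments agree,

$$e_i=(1-\theta')e_{i-1}+(\theta'-\theta)(y_i-x_{i-1}).\tag{18}$$

Thus $|e_{\tau+j}|\le\epsilon\bar a^j+CKh$. Each summand is less than half the next margin, so the alignments agree up to time $t$. This proves the first bound.

For the second, $\tilde e_i=e_i-(\theta'-\theta)w_i$ satisfies

$$\tilde e_i=(1-\theta')\tilde e_{i-1}-(\theta'-\theta)^2w_{i-1}.$$

Hence $|\tilde e_t|\le(1+K)\bar a^{K/2}+CKh^2\le\Lambda h^2$. □

Define

$$\tilde\ell_t(\theta)=\min\{\rho^2(x^{[K]}_{t-1},Y_t),4K^2\},\qquad S(\theta)=\sum_{t=1}^T\big(\tilde\ell_t(\theta)-\mathbb E_f\tilde\ell_t(\theta)\big).$$

Given $f$, the summands are $K$-dependent, and $\|\ell_t-\tilde\ell_t\|_2\le Ce^{-cK}$. Let $[\theta]$ be a nearest point to $\theta$ in the grid $(\theta_*+T^{-1}\mathbb Z)\cap\Theta$.

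**Lemma 4.** *W.o.p., for all $\theta,\theta'\in\Theta$,*

$$\Big|\sum_{t=1}^T(\check\ell_t-m_t)(\theta)-S([\theta])\Big|\le\Lambda^C,\qquad|S([\theta'])-S([\theta])|\le\Lambda^C\sqrt{1+T|\theta'-\theta|}.$$

*Proof.* Fix a grid point $\theta$ and take $h=1/T$. By (16), (17) and the exponential Markov inequality, w.o.p. at most $\Lambda^C$ times in $[1,T]$ are critical. Each affects at most $K$ windows. For all other $t>K$, Lemma 3 at time $t-1$ gives

$$\sup_{|\theta'-\theta|\le1/T}|\check\ell_t(\theta')-\ell_t(\theta)|\le CK^2/T.$$

The remaining losses are at most $4K^2$. Sum over $t$, replace $\ell_t$ by $\tilde\ell_t$, use (13), and take a union bound over the grid. This proves the first estimate.

For grid points $\theta$ and $\theta+h$, put $\Delta_t=\ell_t(\theta+h)-\ell_t(\theta)$. Lemma 3 and (17) give

$$\mathbb E_f|\Delta_t|+\mathbb E_f\Delta_t^2\le\Lambda^Ch.\tag{19}$$

Split $S(\theta+h)-S(\theta)$ into $K+1$ sums of independent variables bounded by $8K^2$. Bernstein's inequality and a union bound over pairs give the second estimate. □

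### B.3 The variance of an increment

Let $\theta$ and $\theta+h$ be grid points with $T^{-1}\le h\le T^{-1/4}$. Put $\hat x_i=x_i+hw_i$. Let $z^i$ be the trajectory with parameter $\theta$ started at time $i$ from

$$z_i^i=ax_{i-1}+\theta\,\pi_{\hat x_{i-1}}(Y_i).$$

It equals $x$ unless the alignments of $Y_i$ with $x_{i-1}$ and $\hat x_{i-1}$ differ. Put

$$\delta_{i,t}=\rho^2(z^i_{t-1},Y_t)-\ell_t(\theta),\qquad J_i=\sum_{t>i}\delta_{i,t}.$$

On the event (16), these vanish unless $i$ is critical.

**Lemma 5.** *Uniformly in $f$, $\theta$ and $h$ as above,*

$$\operatorname{Var}_f\big(S(\theta+h)-S(\theta)\big)=\sum_{i=1}^T\mathbb E_fJ_i^2+O\big(\Lambda^C(Th^{3/2}+h)\big).$$

*Proof.* **Step 1: isolating one change of alignment.** We show that

$$\Big\|\Delta_t-\sum_{i=t-K}^{t-1}\delta_{i,t}\Big\|_2\le\Lambda^Ch.\tag{20}$$

W.o.p. the states $\hat x_{i-1}$ and $z_j^i$ used below have separation at least $\Lambda^{-C}$. For $\hat x_{i-1}$ this follows from (16) and $h\le T^{-1/4}$. For $z_i^i$ it follows from (7), because $z_i^i$ is within $hK$ of the update of $\hat x_{i-1}$. For later $j$, use (7) from time $i$ when $j-i\le\lceil\log\Lambda\rceil$, and from a recent well-separated observation otherwise.

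By (8) and successive conditioning, each of the following events therefore has probability at most $\Lambda^Ch^2$:

- two times in $[t-2K,t-1]$ are critical;
- $\operatorname{mar}(\hat x_{i-1},Y_i)\le\Lambda h^2$ for some $i\in[t-K,t-1]$;
- some $i\in[t-K,t-1]$ is critical and $\operatorname{mar}(z^i_{j-1},Y_j)\le\Lambda h$ for some $j\in(i,t-1]$.

The variable in (20) is $O(K^3)$ w.o.p., so these events contribute at most $\Lambda^Ch$ to its norm. Exclude them.

If no time in $[t-K,t-1]$ is critical, then the sum vanishes and $|\Delta_t|\le CK^2h$ by Lemma 3. Otherwise let $i$ be the only critical time, and let $x'$ be the stationary trajectory with parameter $\theta+h$. Lemma 3 at time $i-1$ gives $|gx'_{i-1}-\hat x_{i-1}|\le\Lambda h^2$ for some $g$. Since the second event is excluded, $gx'$ uses the alignment $\pi_{\hat x_{i-1}}(Y_i)$. Hence $|gx_i'-z_i^i|\le CKh$.

Since the third event is excluded, (18) with $z^i$ in place of $x$ keeps the two trajectories within $CKh$ until time $t-1$. Thus $|\Delta_t-\delta_{i,t}|\le CK^2h$, which proves (20).

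**Step 2: expanding the variance.** By $K$-dependence and (19), the variance equals

$$\sum_{|t-t'|\le K}\mathbb E_f\Delta_t\Delta_{t'}+O(\Lambda^CTh^2).$$

Substituting (20) costs $O(\Lambda^CTh^{3/2})$, by (19) and Cauchy–Schwarz. A product $\delta_{i,t}\delta_{i',t'}$ with $i\ne i'$ requires two critical times, so these products contribute $O(\Lambda^CTh^2)$ in total. What remains is

$$\sum_i\mathbb E_f\Big(\sum_{t\in(i,i+K]\cap[1,T]}\delta_{i,t}\Big)^2.$$

The $O(K)$ indices near the ends contribute $O(\Lambda^Ch)$. The terms of $J_i$ with $t>i+K$ are negligible by Theorem 1. □

### B.4 The intensity of the jumps

Theorem 1 and Minkowski's inequality give

$$\Gamma_i^\theta(u,u')\le C(1+|u|+|u'|)^6.$$

They also show that the series in (5) converges in $L^2$, locally uniformly in $(\theta,u,u')$. At a point where $u$ and $u'$ have positive separation, each partial sum is almost surely continuous and is locally bounded in $L^4$. So $\Gamma_i$ is continuous there.

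The alignment $\pi_x(Y_i)$ has density $|G|f_i$ on $\mathcal C(x)$, and $\pi_{\hat x}(y)=g^{-1}y$ for almost every $y\in\mathcal C(g\hat x)$. Therefore $h^{-1}\mathbb E_fJ_i^2=\mathbb E_f\Psi_i(\theta,h,x_{i-1},w_{i-1})$, where

$$\Psi_i(\theta,h,x,w)=\frac{|G|}{h}\sum_{g\ne I}\int_{\mathcal C(x)\cap\mathcal C(g(x+hw))}\Gamma_i^\theta(ax+\theta y,ax+\theta g^{-1}y)f_i(y)\,dy.$$

Almost everywhere on these sets, $\operatorname{mar}(x,y)\le h|w|$. By (8),

$$\Psi_i\le C(1+|x|)^6|w|/\operatorname{sep}(x).\tag{21}$$

By (12), the right side has bounded moments of every order at the stationary pair. In particular $\mathbb E_fJ_i^2\le Ch$.

Now let $h\downarrow0$ and let $(\theta,x,w)$ converge, with limiting $\operatorname{sep}(x)>0$. In the $g$-th integral, the two constraints that compare $I$ with $g$ read

$$0\le\langle y,x-gx\rangle\le h\langle y,gw-w\rangle.$$

Write $y=y_0+h\lambda(x-gx)/|x-gx|$ with $y_0\perp x-gx$, and identify the varying hyperplanes with their limit by rotations tending to the identity. The constraints become, in the limit,

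$$0\le\lambda\le\langle y_0,gw-w\rangle/|x-gx|.$$

For $k\ne I,g$, the points $x,gx,kx$ are distinct points of a sphere, so they are not collinear. Hence $\langle y_0,x-kx\rangle\ne0$ for almost every $y_0$. For such $y_0$, the remaining constraints eventually hold if $y_0\in\mathcal C(x)\cap\mathcal C(gx)$, and eventually fail otherwise.

For small $h$ we have $\lambda\le C|y_0|$ on the domain, and the integrand is at most $Ce^{-c|y_0|}$. By dominated convergence, $\Psi_i$ converges to the sum of surface integrals in (6), including the factor $|G|$, with $\Gamma_i,f_i$ in place of $\Gamma_1,f_1$.

The stationary pair is continuous in probability in $\theta$, and (21) gives uniform integrability. Thus, as $(\theta,h)\to(\theta_*,0+)$,

$$h^{-1}\mathbb E_fJ_i^2\to\sigma_i^2(f),$$

where $(\sigma_i^2)$ is bounded and stationary with mean $\sigma^2$. By bounded convergence this also holds in $L^1$, uniformly in $i$ by stationarity. The environment is ergodic, so Lemma 5 gives

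$$\operatorname{Var}_f\big(S(\theta+h)-S(\theta)\big)\le CTh,\qquad\frac{\operatorname{Var}_f\big(S(\theta+h)-S(\theta)\big)}{Th}\xrightarrow{p}\sigma^2.\tag{22}$$

The bound is uniform over $T^{-1}\le h\le T^{-1/4}$. The limit holds along every sequence in this range with $\theta\to\theta_*$.

### B.5 Positivity of $\sigma^2$

Assume the hypotheses of Theorem 2(2).

**Step 1: $\Gamma_i^\theta(u,u')>0$ whenever $\rho(u,u')>0$.** The equation $\rho(u,z)=\rho(u',z)$ holds only on finitely many hyperplanes. Choose $z\in B$ with $\operatorname{sep}(z)>0$ and

$$\gamma=\rho^2(u',z)-\rho^2(u,z)\ne0.$$

Consider the event, of positive probability, that the next $m$ observations are within $\delta$ of $z$. By (11), the first $m$ terms in (5) then sum to $\gamma(1-a^{2m})/(1-a^2)+O(m\delta)$. Given a small $\epsilon'$, choose $m$ large and then $\delta$ small. This sum then has modulus at least $3|\gamma|/4$, and both states end within $\epsilon'/2$ of the orbit of $z$.

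By (10), with conditional probability at least $1/2$ suitable representatives use the same alignments forever after. On that event the remaining terms are bounded in total by $\epsilon'$ times a variable of bounded conditional mean. For small $\epsilon'$, Markov's inequality shows that they total less than $|\gamma|/2$ with positive probability. So the series in (5) is nonzero with positive probability.

**Step 2: some wall is not a mirror.** For $\operatorname{sep}(x)>0$, the cones $\mathcal C(gx)$ tile $V$, and $G$ permutes them simply transitively. Any two are joined by a path avoiding their faces of codimension two. Thus the elements $g$ for which the wall $\mathcal C(x)\cap\mathcal C(gx)$ has dimension $D-1$ generate $G$. At least one of them has $\operatorname{rank}(I-g)\ge2$.

**Step 3: such a wall moves with $\theta$.** Choose a representative of the stationary pair at time $-2$, and put $p_t=x_t-\theta w_t$. By (2) and (3),

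$$p_t=ap_{t-1}+\theta x_{t-1}.$$

So $p_t$ is $\mathcal F_{t-1}$-measurable for $t\ge-1$, while $x_t$ has a density given $\mathcal F_{t-1}$. Hence $p_0$ has a density given $\mathcal F_{-2}$, and $(I-g)p_0\ne0$ almost surely. If $\operatorname{rank}(I-g)\ge2$, then also $(I-g)x_0\notin\mathbb R(I-g)p_0$ almost surely.

Thus, almost surely and for every such $g$, the vectors $x_0-gx_0$ and $w_0-gw_0$ are linearly independent. With $(x,w)=(x_0,w_0)$, the form $\langle y,gw-w\rangle$ is therefore nonzero almost everywhere on the wall from Step 2. The substitution $(g,y)\mapsto(g^{-1},g^{-1}y)$ maps walls to walls and reverses its sign. We may thus assume that it is positive on a relatively open cone in the wall.

**Step 4: the two successors differ.** The fixed space of $g$ has codimension at least two, so $g^{-1}y\ne y$ almost everywhere on the wall. Both $y$ and $g^{-1}y$ lie in $\mathcal C(x)$, and $x$ is interior to this cone. Hence $ax+\theta y$ and $ax+\theta g^{-1}y$ are distinct interior points of $\mathcal C(x)$. They lie in different orbits, and Step 1 applies.

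Finally, the cone in Step 3 can be taken invariant under translations by $V^G$. It then meets every neighbourhood of every point of $V^G$ in positive surface measure. With positive probability $f_1$ is positive on such a neighbourhood. Therefore $\sigma^2>0$. □

### B.6 Proof of Theorem 2(2) (cube-root limit)

We use two facts from [Jan88].

- A sum of $T$ variables that are $K$-dependent and bounded by $A$ has $j$-th cumulant at most $C_jTK^{j-1}A^j$ in modulus.
- If the means and variances of a sequence of variables converge, and all cumulants from some fixed order onward tend to zero, then the sequence converges to the corresponding normal law.

Write $\theta_u=\theta_*+uT^{-1/3}$ and

$$B_T(u)=T^{-1/3}\big(S([\theta_u])-S(\theta_*)\big),\qquad Z_T(u)=T^{2/3}\big(L_T(\theta_u)-L_T(\theta_*)\big).$$

By (14) and Lemma 4, uniformly in $u$,

$$Z_T(u)=T^{2/3}\big(Q(\theta_u)-Q(\theta_*)\big)+B_T(u)+o_p(1)(1+|u|),\tag{23}$$

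and w.o.p.

$$|B_T(u)-B_T(u')|\le\Lambda^C\big(|u-u'|+T^{-2/3}\big)^{1/2}.\tag{24}$$

Let $\hat u_T=T^{1/3}(\hat\theta_T-\theta_*)$, so $Z_T(\hat u_T)\le T^{-1/3}$. By (15), (23) and (24), $|\hat u_T|\le T^{1/24}$ with probability tending to one.

**Tightness.** On this range, let $\bar B_T$ interpolate $B_T$ linearly on the mesh $T^{-1/12}\mathbb Z$. By (24), $\sup|B_T-\bar B_T|\to0$ in probability. For distinct mesh points, (22) and the fourth-cumulant bound give

$$\mathbb E_f|B_T(u)-B_T(u')|^4\le C|u-u'|^2+\Lambda^CT^{-1/3}\le C'|u-u'|^2.$$

The same bound, with a larger constant, holds for $\bar B_T$ at all pairs of points. Kolmogorov's criterion gives tightness on compact intervals and

$$\mathbb E\sup_{|u|\le M}|\bar B_T(u)|^4\le CM^2.$$

Hence $\mathbb P\big(\sup_{|u|\le2^{j+1}}|\bar B_T(u)|\ge c4^j\big)\le C2^{-6j}$. Summing over dyadic shells in (23), and using (15), shows that $\hat u_T=O_p(1)$.

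**The limit.** By (22) and polarization, the conditional covariances of $B_T$ converge in probability to those of $\sigma\mathbb B$. For a fixed linear combination of values of $B_T$, the conditional cumulant of order $j\ge4$ is $T^{1-j/3+o(1)}$ at most, and tends to zero. Apply the normal convergence criterion along subsequences on which the covariances converge almost surely. With tightness and (23), this gives

$$Z_T(u)\Rightarrow\tfrac12Hu^2+\sigma\mathbb B(u)$$

in the topology of uniform convergence on compact sets.

The limit is continuous, tends to infinity as $|u|\to\infty$, and has an almost surely unique minimizer. Tight approximate minimizers of such a convergent sequence converge in law to that minimizer [KP90, Thm. 2.7]. By Brownian scaling it has the law of $(2\sigma/H)^{2/3}\mathsf Z$. □

## C Proofs for Section 6

**(1) Confidence intervals.** The estimates of Appendix B hold for sums over each block. The sums $S$ from different blocks have conditional covariance $O(\Lambda^C)$, by $K$-dependence. The cumulant argument therefore gives joint convergence to $k$ independent Brownian motions.

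Apply the last step of B.6 on $\mathbb R^k$ to the sum of the $k$ rescaled criteria. The rescaled block estimators converge jointly to independent variables with a continuous symmetric law. The interval misses $\theta_*$ exactly when all $k$ errors have the same strict sign, and this has limiting probability $2^{1-k}$.

**(2) Smoothed criterion.** By (14) and Lemma 4, $L_T\to Q$ uniformly in probability, so $\tilde\theta_T$ is consistent. The same estimates show that the oscillation of $L_T-Q$ on intervals of length $2b$ is uniformly $O_p(\Lambda^C\sqrt{b/T})$. Since $\int\kappa_b'=0$ and $\int|\kappa_b'|=O(1/b)$,

$$\sup\big|((L_T-Q)*\kappa_b)'\big|=O_p\big(\Lambda^C(Tb)^{-1/2}\big).$$

Taylor's formula and Proposition 1 give $\sup|(Q*\kappa_b)'-Q'|=O(b^{r-1})$. With probability tending to one, $\tilde\theta_T$ is interior and $(L_T*\kappa_b)'(\tilde\theta_T)=0$. Since $H>0$,

$$|\tilde\theta_T-\theta_*|=O_p\big(b^{r-1}+\Lambda^C(Tb)^{-1/2}\big).$$

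Substituting $b=T^{-1/(2r-1)}$ proves the claim. □
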